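\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\def\Rset{\mathbb R}
\def\Ex{\mathbb E}
\def\A{{\mathcal A}}
\def\Y{{\mathcal Y}}
\def\GM{{\mathcal D}\left(({\mathcal G}_d)_N\right)}
\def\VC#1{\mathrm{VCdim}(#1)}
\def\ev{{\mathbf e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}
\title{A lower bound on the VC dimension of Gaussian mixtures with many components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We show that for every fixed $d\ge24$ the superlevel sets of $N$-component
$d$-dimensional Gaussian mixtures have \textsc{vc} dimension at least
$\bigl((d^2+d)/2-1-o(1)\bigr)N\log_2N$ as $N\to\infty$. For large $d$ this
is nearly twice an upper bound for unions of $N$ ellipsoids. Among
constructions that shatter with relative margin $\exp(-N^{o(1)})$, as ours
does, the leading constant is optimal up to a factor $1+2/d$.
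\end{abstract}
\begin{keyword} VC dimension; Gaussian mixture model; union of ellipsoids
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A class $\mathcal C$ of subsets of $\Rset^d$ \emph{shatters} a finite set
$X$ if the traces $X\cap C$ with $C\in\mathcal C$ exhaust the subsets of
$X$. The supremum of the sizes of such sets $X$ is the \emph{\textsc{vc}
dimension} $\VC{\mathcal C}$. An $(N,d)$-\textsc{gmm} is a convex combination
of $N$ Gaussian densities on $\Rset^d$, with arbitrary means and positive
definite covariance matrices. As in \cite{AI}, $\GM$ denotes the class of
sets $\{f>s\}$, where $f$ is an $(N,d)$-\textsc{gmm} and $s>0$. We say that
$(N,d)$-\textsc{gmm}s shatter $X$ \emph{with margin} $\gamma\in(0,1)$ if for
each $Y\subseteq X$ some such $f$ and $s$ satisfy $f\ge(1+\gamma)s$ on $Y$
and $f\le(1-\gamma)s$ on $X\setminus Y$. Throughout, $\log$ is to base $2$,
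$[n]=\{0,\ldots,n-1\}$, and
\[
B:=(d^2+3d)/2,\qquad r:=(d^2+d)/2-1 .
\]

Akama and Irie~\cite{AI} showed that ellipsoids have \textsc{vc} dimension
$B$, and deduced $\VC{\GM}\ge NB$ by placing $N$ shattered sets far apart.
Csik\'os, Mustafa and Kupavskii~\cite{CMK} showed that unions of $N$
halfspaces in $\Rset^d$, $d\ge4$, have \textsc{vc} dimension
$\Omega(dN\log N)$. This bound passes to $\GM$, because on a finite set a
\textsc{gmm} can imitate such a union. Schmitt~\cite{Sch} proved a bound of
the same order for radial basis function networks of moderate size, whose
weights may be negative. The best upper bound for $\GM$ known to us is
$O(N^4d^4)$, from the theorem of Karpinski and Macintyre~\cite{KM} (see
\cite{LFKF}).

In Sections~\ref{sec:rect}--\ref{sec:gmm} we multiply the bound $NB$ by
almost exactly $\log N$:

\begin{theorem}\label{main}
Fix $d\ge24$. As $N\to\infty$, some set of $(r-o(1))N\log N$ points is
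shattered by $(N,d)$-\textsc{gmm}s with margin $\exp(-\log^6N)$. In
particular,
\[
\VC{\GM}\ \ge\ \Bigl(\frac{d^2+d}2-1-o(1)\Bigr)N\log N .
\]
\end{theorem}

In Section~\ref{sec:upper} we measure this bound against two counting
arguments.

\begin{theorem}\label{upper}
Fix $d\ge2$ and let $N\to\infty$.
\begin{enumerate}
\item Unions of $N$ ellipsoids in $\Rset^d$ have \textsc{vc} dimension at
most $(\lfloor B/2\rfloor-1+o(1))N\log N$.
\item If $\ln(1/\gamma)\le N^{o(1)}$, a set shattered by
$(N,d)$-\textsc{gmm}s with margin $\gamma$ has at most $(B-1+o(1))N\log N$
points.
\end{enumerate}
\end{theorem}

The ratio of $r$ to $\lfloor B/2\rfloor-1$ tends to $2$ as $d$ grows, while
$B-1\le(1+2/d)r$. For $d=24$ the three constants are $161<299<323$. So no
construction that uses a mixture as a union of ellipsoids can give
Theorem~\ref{main}. In ours the components overlap heavily. On the shattered
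set most of them act as indicators of orthants in $r+1$ coordinates, and
$o(N)$ further components, with positive weights, level out the unwanted part
of their sum.

Rectangles given by digit prefixes, and the passage from boxes to orthants
with exponentially spaced coordinates, come from Pach and Tardos~\cite{PT};
see also \cite{KMP,CMK}. The use of rapidly growing weights within blocks is
familiar from the synthesis of threshold circuits~\cite{Lup}.

\section{Piercing rectangles}\label{sec:rect}

Families of boxes in which any subfamily can be pierced by few points,
avoiding the other boxes, appear in \cite{KMP}. We need a version that loses
almost no information. Below, a point is one of about $2^\ell$ candidates and
accounts for about $\ell$ rectangles.

\begin{lemma}\label{lem:rect}
For every large integer $\ell$ there are a family $V$ of $n$ axis-parallel
rectangles in a grid $[\nu]^2$, and a set $W\subseteq[\nu]^2$ with exactly one
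point in each row and each column, such that:
\begin{enumerate}
\item $k:=n/\ell+2n/\ell^2$ is a positive integer multiple of $\ell^{15}$,
$\nu=2^\ell\ell^{15}k$, and $\log\nu\le9^\ell$;
\item each point of $W$ lies in at most $8^\ell$ rectangles;
\item for each $Y\subseteq V$, some $R\subseteq W$ with $|R|=k$ meets all
rectangles of $Y$ and no others.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=8^\ell$, $q=\ell t^2$ and $n=tq^t$. Defining $k$ and $\nu$ as in (1),
we see that (1) holds. Identify $(u,v)\in[q]^t\times[q]^t$ with the point of
the plane whose coordinates have base-$q$ expansions $u_1\cdots u_t$ and
$v_t\cdots v_1$. For $1\le j\le t$ and $g\in[q]^t$, the conditions $u_i=g_i$
$(i\le j)$ and $v_i=g_i$ $(i\ge j)$ define a rectangle $\rho(j,g)$. Let $V$
consist of these. With
\[
\rho_j(u,v):=\rho(j,\,u_1\cdots u_jv_{j+1}\cdots v_t),
\]
the rectangles containing $(u,v)$ are precisely the $\rho_j(u,v)$ with
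$u_j=v_j$. There are at most $t$ of them.

Let $U,Z\subseteq V$ be disjoint, with $|U|\ge n/\ell^2$. Put
$\theta=|U|/(|U|+|Z|)$ and
$\tau=\min\{\ell^2,\lceil\ell/\log(1/\theta)\rceil\}$, where $\tau=\ell^2$ if
$\theta=1$. Then $\theta^\tau\ge2^{-\ell}\theta\ge2^{-\ell}\ell^{-2}$. Call a
point \emph{good} for $(U,Z)$ if it lies in at least $\tau$ rectangles of $U$
and in none of $Z$.

Draw a random point as follows. Choose $s\in\{1,\ldots,4\ell^6\}$, an
$s$-element set $J\subseteq\{1,\ldots,t\}$, and $(u,v)$, all uniformly. Then
replace $v_j$ by $u_j$ for every $j\in J$. We claim that
\begin{equation}\label{good}
\Pr(\text{the point is good for }(U,Z))\ge2^{-\ell}\ell^{-13}.
\end{equation}
Let the colour $\chi_j$ record whether $\rho_j(u,v)$ is in $U$, in $Z$, or in
neither. Let $\mathcal E$ be the event that exactly $\tau$ indices of $J$ have
colour $U$ and none has colour $Z$.

We first estimate $\Pr(\mathcal E)$ before the replacements. Let $\alpha$ and
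$\zeta$ be the fractions of all $t$ indices with colours $U$ and $Z$. Their
means are $|U|/n$ and $|Z|/n$. So $\alpha-(1-\ell^{-2})\theta(\alpha+\zeta)$,
which is at most $1$, has mean at least $\ell^{-4}$. It is therefore at least
$\ell^{-4}/2$ with probability at least $\ell^{-4}/2$. Fix such a pair $(u,v)$,
and draw indices independently until $\tau$ of them have colour $U$ or $Z$.
The number of draws has mean at most $2\ell^6$, so it is at most $4\ell^6$
with probability at least $1/2$. Independently of this number, all $\tau$
colours are $U$ with probability
$(\alpha/(\alpha+\zeta))^\tau\ge\theta^\tau/4$. Averaging over $s$ and
allowing for repeated indices,
\[
\Pr(\mathcal E)\ge2^{-\ell}\ell^{-12}/64-16\ell^{12}/t .
\]

Now fix $s$, write $J=\{j_1<\cdots<j_s\}$, and make the replacements in this
order. Let $F$ be $(\chi_{j_1},\ldots,\chi_{j_{i-1}})$ just before the $i$-th
replacement, as a function of the original digits. The other colours indexed
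by $J$ are functions of $(u,v_{>j_i})$, unaffected by this replacement. Given
$(u,v_{>j_i})$, the replacement changes the law of $F$ by conditioning on
$v_{j_i}=u_{j_i}$. Here $u_{j_i}$ is uniform and $F$ does not depend on it. So
by Pinsker's inequality the law of $(\chi_j)_{j\in J}$ moves in total
variation by at most $\sqrt{I_i/2}$, where $I_i$ is the conditional mutual
information $I(F;v_{j_i}\mid u,v_{>j_i})$ in nats. When $J\setminus\{j_i\}$ is
fixed, so is $F$, and by the chain rule the sum of $I_i$ over the possible
$j_i$ is at most $s\ln3$. The mean of $I_i$ over $J$ is thus at most
$s\ln3\cdot\binom t{s-1}/\binom ts\le2s^2/t$. Hence all the replacements
together change $\Pr(\mathcal E)$ by at most
$s^2/\sqrt t\le16\ell^{12}/\sqrt t$.

With probability at least $1-t/q$ we have $u_j\ne v_j$ for all $j\notin J$,
and then $\mathcal E$ implies that the point is good. As $t=8^\ell$, this
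proves \eqref{good}.

There are at most $3^n<e^{2n}$ pairs $(U,Z)$. By \eqref{good}, some list of
$2^{\ell+1}\ell^{13}n$ points contains a good point for each pair. Add, for
each rectangle, a point lying in that rectangle only. Then add points lying in
no rectangle until the list has length $\nu$; there are at least $k$ of these.
Enlarge the rectangles slightly, perturb the points so that their coordinates
are distinct, and replace coordinates by their ranks. This gives $W$, and (2)
holds.

For (3), start with $U=Y$ and $Z=V\setminus Y$. While $|U|\ge n/\ell^2$,
select a good point and delete from $U$ the rectangles containing it. At most
$n/\ell^2$ steps have $\tau=\ell^2$. Each other step lowers
$\log\binom{|U|+|Z|}{|Z|}$ by at least $\tau\log(1/\theta)\ge\ell$, so there
are at most $n/\ell$ of them. Pierce the remaining members of $U$ one by one,
and pad the selection to size $k$ with points lying in no rectangle. \qed
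\end{proof}

\section{A covering problem}\label{sec:cover}

We will define \emph{items}, which become components of a mixture, and
\emph{tests}, which become the shattered points. An item carries long lists of
points of $W$, and the digits of its coordinates decide which entries of the
lists are inspected by the tests.

From now until the end of Section~\ref{sec:gmm}, $N$ is sufficiently large. We
apply Lemma~\ref{lem:rect} with $\ell=\lfloor\sqrt{\log\log N}\rfloor$ and put
\begin{gather*}
h=\ell^2,\qquad b=2^\ell\ell^{30},\qquad \kappa=k/\ell^4,\qquad
K=\nu/\kappa=2^\ell\ell^{19},\qquad \eta=e^{-\ell^5/4},\\
P=\lceil\log^2N\rceil,\qquad Q=P^2,\qquad \beta=b^{h+1}Q,\qquad
T=h(b+1),\qquad D=\nu^T .
\end{gather*}
Note that $b$ divides $\nu$. A \emph{position} is one of the $T$ pairs
$\pi\in[h]\times[b+1]$. Positions are ordered lexicographically.

\begin{lemma}\label{lem:avg}
Let $w_\pi$ be independent random variables indexed by the positions, and let
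$0\le h'\le h$. For $s\in[b]^{h'}$ and $i\in[h']$, let $g_{s,i}\in[0,K]$ be a
function of $(w_\pi)_{\pi\le(i,s_i)}$ with conditional mean $1$ given
$(w_\pi)_{\pi<(i,s_i)}$. Then $A:=b^{-h'}\sum_s\prod_ig_{s,i}$ satisfies
$\Pr(|A-1|>2/\ell)\le\eta$.
\end{lemma}

\begin{proof}
Since $b^h=2^{O(\ell^3)}$, it suffices to show that
$(1-\ell^{-3})^{h'}\le A\le(1+\ell^{-3})^{h'}$ fails with probability at most
$2(b^{h'}-1)e^{-\ell^5/3}$. We use induction, the case $h'=0$ being trivial.

Group the terms by the last entry $u$ of $s$ and write
$A=b^{-1}\sum_uA_uC_u$. Here $A_u$ is the average of the products in group $u$
with their last factors omitted, and $C_u$ is the corresponding weighted
average of the last factors ($C_u=1$ if $A_u=0$). The induction hypothesis
applies to each $A_u$. Moreover $0\le C_u\le K$ and
$\Ex[C_u\mid C_0,\ldots,C_{u-1}]=1$. The Chernoff bound holds for such a
sequence with its usual proof, and gives $|b^{-1}\sum_uC_u-1|\le\ell^{-3}$
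except with probability $2\exp(-\ell^{-6}b/(3K))=2e^{-\ell^5/3}$. A union
bound completes the induction. \qed
\end{proof}

\begin{lemma}\label{lem:ds}
Any $b$ nonnegative square matrices of equal size, with all row and column
sums at most $1-1/\ell$, are the diagonal blocks of a doubly stochastic
matrix.
\end{lemma}

\begin{proof}
The \emph{deficit} of a row or column is $1$ minus its sum. In the $i$-th
matrix the row deficits and the column deficits have the same total $t_i$. Any
two $t_i$ differ by a factor at most $\ell\le b-1$, so each is at most half of
$\sum_it_i$. Divide a circle into arcs of lengths $t_i$, and let $t_{ij}$ be
the length of the part of arc $i$ antipodal to arc $j$. Then $t_{ii}=0$ and
$\sum_jt_{ij}=\sum_jt_{ji}=t_i$. In block $(i,j)$, $i\ne j$, let each entry be
$t_{ij}/(t_it_j)$ times the product of the deficits of its row and its column.
\qed
\end{proof}

A \emph{key} is a pair $(w,v)\in W^T\times[\nu]^T$, indexed by the positions.
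It has six \emph{coordinates} in $[D]$. Two of them have as base-$\nu$ digits,
most significant first, the first and the second coordinates of the points
$w_\pi$ in increasing order of $\pi$. The third has the digits $v_\pi$ in
decreasing order of $\pi$. The other three are $D-1$ minus these. Each
coordinate of a uniformly random key is uniform on $[D]$.

An item will have two keys. Let $\A$ be a set of $r$ indices. To each $a\in\A$
we assign one of the twelve coordinates of the two keys. We say that $a$
\emph{stores} this coordinate and \emph{reads} the other key. Let $L$ and $E$
be positive integers.

An \emph{item} consists of two keys, a \emph{grade} $z\in[Q]$, and integers
$x_0\in[E\beta^L]$ and $x_a\in[D\beta^L]$ $(a\in\A)$, subject to two
conditions. First, $\lfloor x_a/\beta^L\rfloor$ is the coordinate stored by
$a$. Second, for all $a\in\A$ and $1\le j\le L$, the pair
\[
(X,Y)=\bigl(\lfloor x_a/\beta^{L-j}\rfloor,\ \lfloor x_0/\beta^{j-1}\rfloor\bigr)
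\ \in\ [D\beta^j]\times[E\beta^{L-j+1}]
\]
satisfies
\begin{equation}\label{grade}
X+Y\equiv z\pmod Q .
\end{equation}
The members of $[D\beta^j]\times[E\beta^{L-j+1}]$ are the \emph{cells} at
$(a,j)$, and $(X,Y)$ is \emph{the cell of the item} at $(a,j)$.

Identify $[b^{h+1}]$ with $[b]\times\mathbb Z_b^h$, and write
$\lfloor X/Q\rfloor\bmod b^{h+1}$ as $(\phi(X),\sigma(X))$. A cell $c=(X,Y)$
is \emph{active} if $\phi(X)=\phi(Y)$. Given an active cell $c$ at $(a,j)$ and
$i\in[h]$, a key $(w,v)$ determines the position
\begin{equation}\label{point}
\pi=\bigl(i,\ (\sigma_i(X)+\sigma_i(Y)+v_{(i,b)})\bmod b\bigr)
\end{equation}
and the \emph{station} $(a,j,c,\pi,w_{<\pi},v_{>\pi})$. We call $w_\pi$ the
\emph{entry} of the key at this station. Because $(i,b)>\pi$, the stations for
fixed $(a,j,c,i)$ divide the keys into $\nu^{T-1}$ classes of equal size, and
in each class the entry is uniform on $W$. For fixed $(a,j,i)$ the number of
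stations is
\[
S:=DE\beta^{L+1}\nu^{T-1}/b .
\]

A \emph{test} is a station together with a rectangle $\rho\in V$. There are
$m_0:=rLhSn$ tests. The \emph{box} of a test is the set of keys that belong to
its station and have entry in $\rho$. By the order of the digits, a box is
defined by upper bounds on the six coordinates. An item \emph{visits} a
station if its cell at $(a,j)$ is $c$ and its key read by $a$ belongs to the
station. It \emph{hits} the test if, in addition, the entry lies in $\rho$.

\begin{lemma}\label{lem:cover}
For every set $\Y$ of tests there is a list of at most $(1+8/\ell)kS$ items
that hit no test outside $\Y$, and hit all but at most $m_0/P$ tests of $\Y$.
\end{lemma}

\begin{proof}
For each station $\lambda$, take from Lemma~\ref{lem:rect} a $k$-element set
$R_\lambda\subseteq W$ that meets exactly the rectangles $\rho$ with
$(\lambda,\rho)\in\Y$. Call an item \emph{safe} if its entry lies in
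$R_\lambda$ at every station $\lambda$ it visits. Safe items hit only tests of
$\Y$. We select safe items one at a time. Let $O_\lambda$ be the set of points
of $R_\lambda$ that have not yet occurred as the entry of a selected item
visiting $\lambda$. Put $\Psi=\sum_\lambda\psi(|O_\lambda|)$, where
\[
\psi(u)=u\quad(u\le\kappa),\qquad
\psi(u)=\kappa(1-1/\kappa)^{\kappa-u}\quad(u\ge\kappa).
\]
For integers $1\le u\le k$ we have $u\le\psi(u)\le\kappa e^{\ell^4+1}$ and
\begin{equation}\label{psi}
\frac{u}{\max\{u,\kappa\}}\bigl(\psi(u)-\psi(u-1)\bigr)=\frac{\psi(u)}\kappa .
\end{equation}
We construct a random safe item that lowers $\Psi$.

Choose $O_\lambda\subseteq O'_\lambda\subseteq R_\lambda$ with
$|O'_\lambda|=\max\{|O_\lambda|,\kappa\}$. For an active cell $c$ at $(a,j)$
and $i\in[h]$, define functions of a key with station $\lambda$ and entry
$w_\pi$ by
\[
g_{c,i}=\frac{\nu}{|O'_\lambda|}\,\mathbf 1[w_\pi\in O'_\lambda],\qquad
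\delta_{c,i}=\psi(|O_\lambda|)-\psi(|O_\lambda\setminus\{w_\pi\}|),
\]
and put $G_c=\prod_{i\in[h]}g_{c,i}$. Then $g_{c,i}\le K$ and
$0\le\delta_{c,i}\le e^{\ell^4+1}$. For fixed $v$, the function $g_{c,i}$
depends only on $w_{\le\pi}$ and has mean $1$ over $w_\pi$.

Fix $(a,j)$ and a key. The cells with given values of
$\lfloor X/\beta\rfloor$, $\lfloor Y/\beta\rfloor$, $X\bmod Q$ and $Y\bmod Q$
form a square array of order $b^{h+1}$, with rows indexed by $Y$. Its active
cells form $b$ diagonal blocks. Write $(1-3/\ell)b^{-h}G_c$ in each active
cell $c$, and replace a block by zero if one of its row or column sums exceeds
$1-1/\ell$. Complete the array to a doubly stochastic matrix by
Lemma~\ref{lem:ds}. For fixed $v$, as $c$ runs along a row or column of a
block, the $h$ positions \eqref{point} run once through all $b^h$
possibilities. So by Lemma~\ref{lem:avg}, for a random key a given block is
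replaced by zero with probability at most $2b^h\eta$.

Choose the two keys, $z$ and $x_0$ uniformly and independently. For each $a$,
generate the remaining $L$ base-$\beta$ digits of $x_a$ from the top. At step
$j$ we know $Y$ and $\lfloor X/\beta\rfloor$, and \eqref{grade} determines
$X\bmod Q$. Draw $X$ from row $Y$ of the corresponding matrix, formed with the
key read by $a$. An active cell $c$ is entered only if $G_c>0$, so the item is
safe.

The matrices are doubly stochastic, and \eqref{grade} matches the residues of
$X$ and $Y$ bijectively. By induction on $j$, given $z$ and the keys,
$(\lfloor X/\beta\rfloor,Y)$ is therefore uniform over its $E\beta^L$ possible
values. The grade and the coordinate stored by $a$ are uniform and independent
of the key read by $a$. Given that key, the probability of an active cell $c$
is thus its matrix entry divided by $QDE\beta^L$. The number of active cells
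is $QDE\beta^Lb^h$. Hence the expected decrease of $\Psi$ due to the stations
of $(a,j,i)$ is $1-3/\ell$ times the average, over active $c$, of
\begin{equation}\label{gain}
\Ex\bigl[G_c\,\delta_{c,i}\,
\mathbf 1[\text{the block of $c$ is not replaced by zero}]\bigr],
\end{equation}
where the expectation is over a uniform key.

Dropping the indicator changes \eqref{gain} by at most
$2b^h\eta K^he^{\ell^4+1}$. The factors $g_{c,i'}$ with $i'>i$ then integrate
to $1$, from the last one backwards. The product $g_{c,i}\delta_{c,i}$ does
not depend on $v_{(i',b)}$ for $i'<i$. So we may replace
$\prod_{i'<i}g_{c,i'}$ by its average over the residues of these $i$ digits
modulo $b$, their quotients and the rest of $v$ being fixed. By
Lemma~\ref{lem:avg} with $h'=i$, this average is at least $1-2/\ell$ except
with probability $\eta$. Since $b^hK^h=2^{O(\ell^3)}$, the quantity
\eqref{gain} is at least
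\[
(1-2/\ell)\,\Ex[g_{c,i}\delta_{c,i}]-e^{-\ell^5/5}.
\]
By \eqref{psi}, the mean of $g_{c,i}\delta_{c,i}$ over the keys of a station
$\lambda$ is $\psi(|O_\lambda|)/\kappa$. Summing over $(a,j,i)$, some safe
item lowers $\Psi$ by at least
\[
(1-5/\ell)\frac{\Psi}{\kappa S}-rLh\,e^{-\ell^5/5}.
\]

As long as $\Psi\ge e^{-\ell^3}\kappa\,rLhS$, this is at least
$(1-6/\ell)\Psi/(\kappa S)$. Initially $\Psi\le e^{\ell^4+1}\kappa\,rLhS$. So
after at most
\[
1+\kappa S\,\frac{\ell^4+\ell^3+1}{1-6/\ell}\ \le\ (1+8/\ell)kS
\]
selections we have $\sum_\lambda|O_\lambda|\le\Psi\le e^{-\ell^3}m_0$. If a
test $(\lambda,\rho)\in\Y$ has not been hit, then $\rho$ meets $O_\lambda$.
There are at most $8^\ell e^{-\ell^3}m_0$ such tests, and this is at most
$m_0/P$ because $P=2^{O(\ell^2)}$. \qed
\end{proof}

\section{A lower bound for GMMs}\label{sec:gmm}

Fix $d\ge24$. Write $\xi=(\xi_1,\ldots,\xi_d)$ for a point of $\Rset^d$ and
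$\ev_1,\ldots,\ev_d$ for the standard basis. An \emph{arc leaving} $p$ is an
ordered pair $(p,p')$ of distinct indices in $\{1,\ldots,d\}$.

\begin{lemma}\label{lem:arcs}
There is a set $\A$ of $r$ arcs, of which $\lfloor d/2\rfloor$ or
$\lfloor d/2\rfloor+1$ leave each index, with the following property. For each
$a\in\A$ some polynomial $q_a$ of degree at most $2$ vanishes at
$\ev_1,\ldots,\ev_d$ and satisfies
$\partial_{p'}q_a(\ev_p)=\mathbf 1[a=(p,p')]$ for all $(p,p')\in\A$.
\end{lemma}

\begin{proof}
Take the arcs $(p,p+u)$ modulo $d$ with $1\le u<d/2$, and for even $d$ also
$(p,p+d/2)$ with $p\le d/2$. These orient each pair of indices once. Add
$(p,p-1)$ for $2\le p\le d$. We get $\binom d2+d-1=r$ arcs, with the stated
number leaving each index. For symmetric coefficients $t_{pp'}$, the
polynomial
\[
q(\xi)=\sum_{p<p'}t_{pp'}\xi_p\xi_{p'}+\sum_ps_p(\xi_p-\xi_p^2)
\]
vanishes at every $\ev_p$ and has $\partial_{p'}q(\ev_p)=t_{pp'}+s_{p'}$ for
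$p'\ne p$. These derivatives can be prescribed freely on $\A$: the pairs
$\{p-1,p\}$, which occur in both directions, determine the differences
$s_p-s_{p-1}$, and then we solve for the $t_{pp'}$. \qed
\end{proof}

We use this set $\A$ in Section~\ref{sec:cover}. As $d\ge24$, we can arrange
that the arcs leaving each $p$ store all twelve coordinates. For each $p$ we
also fix three distinct indices $p_1,p_2,p_3\ne p$ with $(p,p_s)\notin\A$.

Consider a test with cell $(X,Y)$ at $(a,j)$. An item lies \emph{below} the
test if its key read by $a$ is in the box of the test and its cell at $(a,j)$
is coordinatewise at most $(X,Y)$. Put
\[
X^-=P\lfloor X/P\rfloor-1,\qquad Y^-=P\lfloor Y/P\rfloor-1 .
\]
The test has three \emph{tags}. The first is the tuple defining the test with
$X$ replaced by $X^-$. The second is that tuple with $Y$ replaced by $Y^-$.
The third is $(a,(X+Y)\bmod Q)$. The first two tags together determine the
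test. Since $P$ divides $Q$, the values $\phi(X)$ and $\sigma(X)$ depend only
on $X^-$. So each first tag belongs to $P$ tests, and likewise each second
tag. In all there are at most $2m_0/P+rQ$ tags.

\begin{lemma}\label{lem:gauss}
The tests can be placed at points of $\Rset^d$ depending on a parameter
$\Lambda$, distinct for large $\Lambda$, so that each of the following
functions on the tests is a limit, as $\Lambda\to\infty$, of positive
multiples of Gaussian densities:
\begin{enumerate}
\item the indicator of the tests below which a given item lies;
\item the indicator of the tests with a given first, second or third tag;
\item the indicator of a single test.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a test at $(a,j)$, where $a$ leaves $p$. Let $\A'$ consist of $a$ and six
arcs leaving $p$ that store the six coordinates of the key read by $a$. There
are integers $u_{a'}\ge0$, depending on the test, such that an item lies below
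the test exactly when $x_{a'}\le u_{a'}$ for all $a'\in\A'\cup\{0\}$.

Let $\Delta=(D+E)\beta^L$, which exceeds every $x_{a'}$. Number all tags by
distinct positive integers, and let $n_1,n_2,n_3$ be the numbers of the tags
of our test. Place the test at
\[
\Bigl(1+\tfrac12\Lambda^{-3\Delta-u_0-1/2}\Bigr)\ev_p
+\sum_{a'=(p,p')\in\A'}\Lambda^{-2\Delta-u_{a'}-1/2}\,\ev_{p'}
+\Lambda^{-5\Delta}\sum_{s=1}^3n_s\ev_{p_s}.
\]
To an item associate the polynomial
\[
q(\xi)=\Lambda^{3\Delta+x_0}(\|\xi\|^2-1)
+\sum_{a'\in\A}\Lambda^{2\Delta+x_{a'}}q_{a'}(\xi).
\]
For large $\Lambda$ the first term makes its quadratic part positive definite,
so $e^{-q}$ is a positive multiple of a Gaussian density. The test lies within
$O(\Lambda^{-2\Delta})$ of $\ev_p$. Expanding at $\ev_p$ with
Lemma~\ref{lem:arcs}, we find that the value of $q$ at the test is
\[
\sum_{a'\in\A'\cup\{0\}}\Lambda^{x_{a'}-u_{a'}-1/2}+O(\Lambda^{-1}).
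\]
This tends to $0$ if the item lies below the test and to $+\infty$ otherwise,
which proves (1).

For (2), note that a tag determines $a$, hence $p$. For an $s$-th tag with
number $n_s$ use
\[
\exp\bigl(-\Lambda^{11\Delta}(\xi_{p_s}-n_s\Lambda^{-5\Delta})^2
-\Lambda^{\Delta}\|\xi-\ev_p\|^2\bigr).
\]
Finally, for large $\Lambda$ distinct tests are at distance at least
$\Lambda^{-5\Delta}$, since their tags differ. So for the test placed at
$\xi^*$, the function $\exp(-\Lambda^{11\Delta}\|\xi-\xi^*\|^2)$ gives (3).
\qed
\end{proof}

We now prove Theorem~\ref{main}. Write $S=E\beta^LS_0$, where
$S_0=D\beta\nu^{T-1}/b$. Choose $L$ maximal with $kS_0\beta^L\le N/\ell$, and
then $E$ maximal with $kS\le(1-9/\ell)N$. We have
$\log(kS_0\beta)\le2^{O(\ell)}$, whereas $\log N\ge2^{\ell^2}$. Hence
$L\log\beta=(1-o(1))\log N$ and $kS=(1-o(1))N$. Also
$\log\beta=(1+o(1))h\ell$ and $n/k=(1-o(1))\ell$. Therefore
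\[
m_0=rLh\cdot\frac nk\cdot kS=(r+o(1))N\log N .
\]
Discard the tests with $(X+Y)\bmod Q<2P$, which form a fraction $2/P$ of all
tests. We show that the remaining tests are shattered.

Let $\Y$ be a set of remaining tests. Take the items given by
Lemma~\ref{lem:cover}; there are at most $(1-1/\ell)N$ of them. Put
$\omega=4N$ and $\Omega=\omega^Q$, and give an item of grade $z$ the weight
$\omega^z$. The total weight is less than $\Omega$. For a test with cell
$(X,Y)$ at $(a,j)$, put $z^*=(X+Y)\bmod Q$. Let $F(X',Y')$ be the total weight
of the items whose key read by $a$ is in the box of this test and whose cell
at $(a,j)$ is coordinatewise at most $(X',Y')$.

Form a linear combination of the functions of Lemma~\ref{lem:gauss}. Each item
enters with its weight. Each test of $\Y$ that is not hit enters with
coefficient $\Omega$. Each first, second and third tag enters with
coefficient, respectively,
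\[
\Omega-F(X^-,Y)+F(X^-,Y^-),\qquad \Omega-F(X,Y^-),\qquad
\Omega-\omega^{z^*}/2 .
\]
Each of these three numbers is positive and depends only on the tag concerned.
The number of terms is at most
\[
(1-1/\ell)N+3m_0/P+rQ\le N .
\]

The items contribute $F(X,Y)$ at our test. By inclusion and exclusion, the
value of the whole combination there is
\[
3\Omega-\omega^{z^*}/2+H
+\Omega\cdot\mathbf 1[\text{the test is in $\Y$ and is not hit}],
\]
where $H$ is the total weight of the items with key in the box and cell in
$(X^-,X]\times(Y^-,Y]$. Those with cell $(X,Y)$ are the items that hit the
test, and by \eqref{grade} they have grade $z^*$. For the others, the sum of
the cell coordinates is smaller than $X+Y$ by a number between $1$ and $2P-2$.
Since $z^*\ge2P$, their grades are less than $z^*$, and their total weight is
at most $N\omega^{z^*-1}=\omega^{z^*}/4$.

Thus the value is at least $3\Omega+\omega^{z^*}/2$ on $\Y$, and at most
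$3\Omega-\omega^{z^*}/4$ on the other remaining tests. Take one $\Lambda$ that
is large enough for all of the finitely many sets $\Y$. We obtain a positive
combination of at most $N$ Gaussian densities that exceeds $3\Omega+3$ on $\Y$
and is less than $3\Omega-3$ on the other remaining tests. Dividing it and the
threshold $3\Omega$ by its integral gives an $(N,d)$-\textsc{gmm} with margin
$1/\Omega=\exp(-O(\log^5N))\ge\exp(-\log^6N)$. \qed

\section{Upper bounds}\label{sec:upper}

We prove Theorem~\ref{upper} from three known facts.
\begin{itemize}
\item Ellipsoids have at most $(m+1)^B$ traces on $m$ points, by \cite{AI} and
Sauer's lemma.
\item For fixed $B$ and any $k\ge1$, halfspaces have
$O(m^{\lfloor B/2\rfloor}k^{\lceil B/2\rceil})$ traces of size at most $k$ on
$m$ points of $\Rset^B$~\cite{CS}. General position is not needed, as a small
perturbation destroys no trace.
\item If $m\ge n$, then $m$ real polynomials of degree at most $g$ in $n$
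variables take at most $(4egm/n)^n$ sign patterns in $\{+,-\}^m$~\cite{War}.
\end{itemize}
Let $X$ be a shattered set, $m=|X|$ and $u=m/N$. We may assume $u\ge B+1$. For
$M\ge N$, at most $(2eM/N)^N$ multisets of size $N$ can be drawn from $M$
objects.

For (1), put $k=\lceil B\log(m+1)\rceil+1$. With probability at least $1/2$, a
uniformly random subset of $X$ contains no trace of an ellipsoid with more
than $k$ points. So at least $2^{m-1}$ subsets are unions of $N$ traces of
size at most $k$. The $B$ monomials of degrees $1$ and $2$ map $X$ into
$\Rset^B$ and turn these traces into traces of halfspaces. Hence
$2^{m-1}\le(2eM/N)^N$ with $M=O(m^{\lfloor B/2\rfloor}k^{\lceil B/2\rceil})$,
which gives
\[
u\le(\lfloor B/2\rfloor-1)\log N+O(\log u+\log\log N).
\]
This forces $u=O(\log N)$, and (1) follows.

For (2), put $\lambda=\ln(2N/\gamma)$, $g=\lceil6(\lambda+1)\rceil$, and
\[
p(t)=e^{-\lambda}\sum_{j=0}^{g}\frac{(t+\lambda)^j}{j!}.
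\]
On $[-\lambda,1]$ we have $|p(t)-e^t|\le e^{-\lambda}$, because
$(\lambda+1)^j/j!\le2^{-j}$ for $j>g$. On $[-\lambda,\infty)$ the polynomial
$p$ is positive and increasing, and $p(1)>2$.

Given $Y\subseteq X$, take $f$ and $s$ that realize $Y$ with margin $\gamma$.
Splitting a component if necessary, write $f/s=\sum_{i=1}^Ne^{q_i}$ with
quadratic polynomials $q_i$. Each set $X_i=\{x\in X: q_i(x)>-\lambda\}$ is a
trace of an ellipsoid. For $x\in X$, the number
\begin{equation}\label{poly}
\sum_{i\,:\,x\in X_i}p(q_i(x))-1
\end{equation}
is positive if $x\in Y$ and negative otherwise. Indeed, if some $q_i(x)>1$,
then $x\in Y$ and \eqref{poly} is positive. If not, \eqref{poly} differs from
$f(x)/s-1$ by at most $Ne^{-\lambda}=\gamma/2$.

Once the multiset $\{X_1,\ldots,X_N\}$ is given and ordered, the expressions
\eqref{poly} are $m$ fixed polynomials of degree at most $g$ in the $(B+1)N$
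coefficients of the $q_i$. Therefore
\[
2^m\le\Bigl(\frac{2e(m+1)^B}{N}\Bigr)^N
\Bigl(\frac{4egu}{B+1}\Bigr)^{(B+1)N},
\]
and so $u\le(B-1)\log N+O(\log u+\log g)$. By hypothesis $\log g=o(\log N)$,
and (2) follows. \qed

\section{Conclusion}

For fixed $d\ge24$ and $N\to\infty$, the largest set shattered by
$(N,d)$-\textsc{gmm}s with margin $\exp(-\log^6N)$ has between $r-o(1)$ and
$r+d+o(1)$ times $N\log N$ points. In our construction the missing $d$
parameters are the values of a component at $\ev_1,\ldots,\ev_d$, which serve
only as its weight. We have not closed this gap, and Theorem~\ref{main} does
not cover $d<24$. Without a condition on the margin we prove no upper bound
for \textsc{gmm}s, and we do not know whether $\VC{\GM}=O(N\log N)$ for fixed
$d\ge2$.

\end{document}
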